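\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gs}{\gamma_{\mathrm{st}}}
\newcommand{\go}{\gamma_{\mathrm{out}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large The singular $H^{\infty}$-optimal control problem\\[2pt]
for parabolic systems and the clamped plate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. We determine the optimal $H^\infty$ level of a linear
parabolic system when the measurement is free of noise and the control need
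not be penalized. The system is assumed stabilizable and detectable, with
compact resolvent and bounded input and output operators. No condition is
imposed on its zeros, and the level is approached by finite-dimensional
controllers. For scalar second order equations with localized interior
actuators and sensors, the result gives a necessary and sufficient topological
condition for almost disturbance decoupling. For the heat equation, let the
disturbance and the output be supported in the same interior Lipschitz region,
with connected complement, and let the actuator and the sensor occupy open sets
outside it. Then the optimal levels do not depend on the size or the position
of these sets. The state feedback level is $\Lambda^{-1/2}$, where $\Lambda$ is
the first eigenvalue of the clamped plate on the region. The output feedback
level is strictly larger and is given by an explicit spectral equation. If the
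region is smooth and connected and the actuator is away from it, the thresholds
of the penalized state feedback Riccati equations converge at a power rate when
the boundary is analytic. Conversely, a power rate forces the boundary to be
analytic on a dense open subset.

\medskip

Keywords: singular $H^{\infty}$-control, parabolic systems, almost disturbance
decoupling, Riccati equation, clamped plate, free boundary

\medskip

MSC 2020: 93B36, 93B52, 93C20, 47A20, 35R35

\section{Introduction}

The optimal $H^\infty$ level of a system measures the part of the effect of a
disturbance that no stabilizing controller can remove. The problem is called
regular when every control is penalized, every measurement is noisy (or the
whole state is measured), and there are no zeros on the imaginary axis. It is
then solved by Riccati equations, see \cite{DGKF} in finite dimensions and
\cite{KPC}, \cite{Keulen}, \cite{MS} in infinite dimensions. Parabolic systems
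are studied in \cite{GM23}, \cite{CMR}, approximation schemes in \cite{IM},
\cite{Morris}, and a class of selfadjoint problems is solved in closed form in
\cite{BMR}. The starting point of the present work is the paper \cite{GM},
which approximates the feedback by finitely many Fourier modes. It assumes that
the quadratic term of the Riccati equation is nonnegative, which requires the
control to act wherever the disturbance does. Its example is a heat equation
whose output contains no penalty on the control, and it is treated for
sufficiently large levels. This raises the question of which levels can be
reached for such an output, in particular when the actuator is far from the
disturbance. The problem is then singular, and its solution gives the limit of
performance imposed by the equation and the devices, whatever control effort is
allowed.

In finite dimensions the singular problem was solved in \cite{ST},
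\cite{Stoorvogel}, \cite{Scherer}. The case of level zero, called almost
disturbance decoupling, goes back to \cite{Willems}, \cite{WW}. These works use
the finite structure of the zeros of a rational matrix. For distributed systems
there are results on exact decoupling \cite{Curtain}, on high gain control of
minimum phase systems \cite{LO}, and on frequency domain problems with finitely
many inputs and outputs \cite{FY}, \cite{FOT}. For a parabolic equation with
localized devices, the transfer functions are compact operators of infinite
rank. Their ranges are not closed at any frequency, and their norms may decay
faster than every power at infinity. We know of no earlier formula for the
optimal level in this situation.

The paper is organized as follows. After some preliminaries, Theorem \ref{T2.2}
gives the optimal level for stabilizable and detectable parabolic systems with
bounded input and output operators and noise-free measurement. It is expressed
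through the trajectories that the sensor does not see and the adjoint
trajectories that the actuator does not see, and it is a parabolic counterpart
of the criterion in \cite{Scherer}. The proof uses commutant lifting, in the way
introduced for four-block problems in \cite{FF}. The additional step is a
compactness argument that removes the need for closed ranges. In Section 3 the
formula is evaluated for scalar second order equations. Theorem \ref{T3.1}
characterizes almost disturbance decoupling. Theorem \ref{T3.2} computes the
levels in terms of a clamped plate operator, when the equation is symmetric, the
disturbance and the output share one region, and every component of its
complement meets both devices. The passage from unique continuation to
approximation is the classical mechanism of Runge theorems (see \cite{Jones});
here the approximation is causal, uniform in the disturbance, and realized by a
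stabilizing feedback. Section 4 returns to the Riccati equation, for the heat
equation with state feedback. The cost of Runge approximation is exponential in
general \cite{RS}. Theorem \ref{T4.1} shows that the cost of approaching the
optimal level is polynomial for an analytic boundary, and that this fails for
every smooth, nowhere analytic boundary. Section 5 contains examples, including
that of \cite{GM}.

\subsection{Notation and definitions}

All Hilbert spaces are real and separable, and are complexified when needed. We
omit the subscripts of norms and scalar products when the space is clear. We
consider a triplet $V\subset H\subset V'$ with dense injections, the first one
being compact. A bounded selfadjoint operator $L$ is coercive if $L\ge cI$ for
some $c>0$. The letter $C$ stands for various positive constants.

On vector valued $L^2(\R)$, we write $\Pi_\pm$ for multiplication by the
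indicator of $\R_\pm$. A multiplier is a bounded operator commuting with
translations, and we identify it with its symbol $T(i\tau)$, $\tau\in\R$. It is
causal if and only if its symbol is in $H^\infty$ of the right half-plane.

Let $\mathcal A$ be the class of functions on $\{\re s\ge0\}$ with values in the
compact operators which are norm continuous, holomorphic for $\re s>0$, and tend
to zero at infinity. Each $T\in\mathcal A$ is a uniform limit of functions
\begin{equation}
\sum_{k=1}^n(1+s)^{-k}R_k,\qquad R_k\mbox{ of finite rank}. \label{rat}
\end{equation}
Indeed, one takes Fej\'er means in the variable $(s-1)/(s+1)$, drops their value
at infinity, and approximates the coefficients. A function (\ref{rat}) is the
transfer function of a stable finite-dimensional system, and its commutator with
$\Pi_\pm$ has finite rank. Therefore
\begin{equation}
\Pi_\pm T-T\Pi_\pm\ \mbox{ is compact on }L^2(\R)\mbox{ for all }T\in\mathcal A.
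\label{comm}
\end{equation}
If orthogonal projections $\pi_N$ tend strongly to $I$, then $\pi_NT\to T$
uniformly, because the values of $T$ form a relatively compact set of compact
operators.

\subsection{The $H^\infty$-control problem and some known results}

We consider the system
\begin{equation}
y'+Ay=B_1w+B_2u,\qquad z=C_1y+D_1u,\qquad m=C_2y, \label{sys}
\end{equation}
with disturbance $w$, control $u$, output $z$ and measurement $m$. We assume:

\smallskip
$(i_1)$ $A\in L(V,V')$ and $\langle Ay,y\rangle+\lambda\|y\|_H^2\ge
\alpha\|y\|_V^2$ on $V$, for some $\lambda\in\R$, $\alpha>0$;

$(i_2)$ $B_1\in L(W,H)$, $B_2\in L(U,H)$, $C_1\in L(H,Z)$, $D_1\in L(U,Z)$,
$C_2\in L(H,Y)$;

$(i_3)$ $\ker(s+A)\cap\ker C_2=\ker(s+A^*)\cap\ker B_2^*=\{0\}$ for $\re s\ge0$.
\smallskip

\noindent The operator $D_1$ is arbitrary and may vanish. Condition $(i_3)$ is
the Hautus test for detectability and stabilizability. State feedback
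corresponds to $C_2=I$.

Under $(i_1)$ the operator $-A$, with domain $D(A)=\{y\in V;\ Ay\in H\}$,
generates an analytic semigroup and has compact resolvent. The semigroup is
exponentially stable if and only if $s+A$ is injective for $\re s\ge0$. In that
case $(s+A)^{-1}\in\mathcal A$, and this multiplier maps $L^2(\R;H)$ into
$H^1(\R;H)\cap L^2(\R;D(A))$.

A \emph{controller} is a system
\begin{equation}
\xi'=A_c\xi+B_cm,\qquad u=C_c\xi+D_cm, \label{ctrl}
\end{equation}
where $A_c$ generates a $C_0$-semigroup on a Hilbert space and the other
operators are bounded. It is \emph{finite-dimensional} if $\xi\in\R^n$ and $D_c$
has finite rank. It is \emph{stabilizing} if the closed loop semigroup is
exponentially stable. Its \emph{level} is then the $L^2$ operator norm of the map
$w\mapsto z$. The \emph{optimal level} $\gamma_*$ is the infimum of the levels of
all stabilizing controllers. We shall use three known results.

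\begin{theorem}[\cite{JN}]\label{T1.1}
Under $(i_1)$--$(i_3)$ there is a finite-dimensional stabilizing controller.
\end{theorem}

The result is stated in \cite{JN} for finitely many inputs and outputs. Since the
unstable spectral subspace is finite-dimensional, $(i_3)$ is preserved when $U$
and $Y$ are replaced by suitable finite-dimensional subspaces.

\begin{theorem}[\cite{KPC}, \cite{Keulen}]\label{T1.2}
Assume $(i_1)$--$(i_3)$ with $C_2=I$. Let $D_1^*D_1$ be coercive and, for some
$c>0$, let $\|C_1y+D_1u\|\ge c\|y\|$ whenever $(i\tau+A)y=B_2u$, $\tau\in\R$.
Then for each $\gamma>\gamma_*$ there is a stabilizing feedback $u=Fy$,
$F\in L(H,U)$, of level less than $\gamma$. If moreover $D_1^*C_1=0$ and
$D_1^*D_1=\varepsilon^2I$, then $\gamma>\gamma_*$ if and only if the equation
\begin{equation}
A^*P+PA+P\Gamma P=C_1^*C_1,\qquad
\Gamma=\varepsilon^{-2}B_2B_2^*-\gamma^{-2}B_1B_1^*, \label{ric}
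\end{equation}
has a bounded solution $P=P^*\ge0$ with $-A-\Gamma P$ exponentially stable. One
can then take $F=-\varepsilon^{-2}B_2^*P$.
\end{theorem}

\begin{theorem}[commutant lifting, \cite{FoFr}]\label{T1.3}
Let $\mathcal T:E_1\to E_2$ be a multiplier between two vector valued $L^2(\R)$
spaces. Let $\mathcal M_1\subset E_1$ and $\mathcal M_2\subset E_2$ be closed
subspaces, invariant under right and left translations respectively. If
$|(\mathcal Ta,b)|\le\gamma\|a\|\|b\|$ on $\mathcal M_1\times\mathcal M_2$, there
is a multiplier $\mathcal R$ with $\|\mathcal R\|\le\gamma$ and
$(\mathcal R-\mathcal T)\mathcal M_1\perp\mathcal M_2$.
\end{theorem}

To obtain this form, let $S$ be the unitary multiplier $(s-1)/(s+1)$. Then
$S\mathcal M_1\subset\mathcal M_1$ and $S^*\mathcal M_2\subset\mathcal M_2$. The
theorem of Sz.-Nagy and Foias lifts the compression
$\mathcal M_1\to\mathcal M_2$ of $\mathcal T$ to an operator
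$\mathcal M_1\to E_2$ of the same norm which commutes with $S$. One extends it to
$\bigcup_nS^{-n}\mathcal M_1$ by commutation, and by zero to the orthogonal
complement. The extension commutes with $S$, so it is a multiplier.

\section{The general case}

We first define the quantities that determine the optimal level.

\begin{definition}\label{D2.1}
Let $\mathcal N_-$ be the space of pairs $(y,w)$ with $w\in L^2(\R;W)$,
$y\in H^1(\R_-;H)\cap L^2(\R_-;D(A))$ and
\[
y'+Ay=B_1w,\qquad C_2y=0\qquad\mbox{for }t<0.
\]
Let $\mathcal N_+$ be the space of pairs $(p,f)$ with $f\in L^2(\R;Z)$,
$p\in H^1(\R_+;H)\cap L^2(\R_+;D(A^*))$ and
\[
-p'+A^*p=C_1^*f,\qquad B_2^*p+D_1^*f=0\qquad\mbox{for }t>0.
\]
On $\mathcal N_-\times\mathcal N_+$ we set
\begin{equation}
\Phi=\int_{-\infty}^0(C_1y,f)\,dt+(y(0),p(0))+\int_0^\infty(B_1w,p)\,dt,
\label{Phi}
\end{equation}
and we define
\begin{align*}
\gamma_0&=\sup\{|\Phi|;\ (y,w)\in\mathcal N_-,\ (p,f)\in\mathcal N_+,\
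\|w\|_{L^2(\R)}\le1,\ \|f\|_{L^2(\R)}\le1\},\\
\gamma_1&=\sup\{\|C_1y\|;\ \tau\in\R,\ (A+i\tau)y=B_1w,\ C_2y=0,\ \|w\|_W\le1\},\\
\gamma_2&=\sup\{\|B_1^*p\|;\ \tau\in\R,\ (A^*-i\tau)p=C_1^*f,\
B_2^*p+D_1^*f=0,\ \|f\|_Z\le1\}.
\end{align*}
\end{definition}

If $C_2=I$, then $\gamma_1=0$ and
\begin{equation}
\gamma_0=\sup\{\|B_1^*p\|_{L^2(\R_+)};\ (p,f)\in\mathcal N_+,\
\|f\|_{L^2(\R)}\le1\}. \label{g0st}
\end{equation}

\begin{theorem}\label{T2.2}
Assume $(i_1)$--$(i_3)$. Then
\begin{equation}
\gamma_*=\max\{\gamma_0,\gamma_1,\gamma_2\}. \label{main}
\end{equation}
For every $\gamma>\gamma_*$ there is a finite-dimensional stabilizing controller
of level less than $\gamma$. If $C_2=I$ and $\{e_j\}$ is any orthonormal basis of
$H$, this controller can be taken static, of the form
$u=\sum_{j=1}^N(y,e_j)u_j$ with $u_j\in U$.
\end{theorem}

The proof uses twice the following lemma, which goes back to Hestenes
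\cite{Hestenes}.

\begin{lemma}\label{L2.3}
Let $L$ be the sum of a coercive operator and a compact selfadjoint operator, and
let $M=M^*\ge0$ be bounded. If $(Lx,x)>0$ for all nonzero $x\in\ker M$, then
$L+kM$ is coercive for $k$ large.
\end{lemma}

\pf Otherwise there are unit vectors $x_k$ with $((L+kM)x_k,x_k)\le1/k$. A
subsequence converges weakly to some $x$. Since $(Mx_k,x_k)\to0$, we have
$x\in\ker M$. The form of $L$ is weakly lower semicontinuous, so $(Lx,x)\le0$ and
hence $x=0$. The compact part of $(Lx_k,x_k)$ then tends to zero. This gives
$\liminf(Lx_k,x_k)>0$, a contradiction.\epf

\noindent\textbf{Proof of Theorem \ref{T2.2}.}
\emph{Step 1. The lower bound.} Consider a stabilizing controller of level
$\gamma$, and let $(y,w)\in\mathcal N_-$, $(p,f)\in\mathcal N_+$. Let
$(\widetilde y,\xi)$ be the $L^2(\R)$ solution of the closed loop system driven by
$w$. For $t<0$ the pair $(y,0)$ is a bounded solution of the same system, because
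$C_2y=0$. By exponential stability the two solutions coincide there. Thus $u=0$
and $z=C_1y$ for $t<0$, and $\widetilde y(0)=y(0)$. For $t>0$,
\[
\frac d{dt}(\widetilde y,p)=(B_1w+B_2u,p)-(C_1\widetilde y,f)=(B_1w,p)-(z,f).
\]
Integrating over $\R_+$ and adding the contribution of $\R_-$, we obtain
\begin{equation}
(z,f)_{L^2(\R)}=\Phi. \label{pair}
\end{equation}
Hence $\gamma_0\le\gamma$.

Let $T$ be the closed loop transfer function. If $y,w$ are as in the definition
of $\gamma_1$, then $(y,0)$ solves the closed loop resolvent equation, and so
$T(i\tau)w=C_1y$. Now let $p,f$ be as in the definition of $\gamma_2$. For any
$w\in W$ the closed loop amplitudes satisfy $(A+i\tau)y=B_1w+B_2u$, whence
\[
(T(i\tau)w,f)=(y,(A^*-i\tau)p)-(B_2u,p)=(B_1w,p).
\]
Thus $T(i\tau)^*f=B_1^*p$. We conclude that $\gamma_1,\gamma_2\le\gamma$.

From now on we fix $\gamma>\max\{\gamma_0,\gamma_1,\gamma_2\}$. It suffices to
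construct controllers of level at most $\gamma+\delta$, with $\delta>0$
arbitrarily small.

\smallskip
\emph{Step 2. Reduction to a stable system.} Take a controller (\ref{ctrl}) given
by Theorem \ref{T1.1}. Form a new system with state $(y,\xi)$, control $(v,v_0)$
and measurement $(C_2y,\xi)$, by putting in (\ref{sys})
\[
u=C_c\xi+D_cC_2y+v,\qquad \xi'=A_c\xi+B_cC_2y+v_0.
\]
It satisfies $(i_1)$, $(i_2)$ and is exponentially stable. Its measurement
vanishes exactly when $\xi=0$ and $C_2y=0$, and then all added terms of the
uncontrolled system vanish. For an adjoint state $(p,q)$, the constraint in
Definition \ref{D2.1} reads $q=0$, $B_2^*p+D_1^*f=0$, and then all added terms of
the adjoint system vanish. So $\gamma_0,\gamma_1,\gamma_2$ are unchanged. A
finite-dimensional controller for the new system is, together with the equation
for $\xi$, a finite-dimensional controller for (\ref{sys}) with the same closed
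loop.

In Steps 3--5 we may therefore assume that $-A$ is exponentially stable. Put
\begin{align*}
T_1&=C_1(s+A)^{-1}B_1,&T_2&=C_1(s+A)^{-1}B_2+D_1,\\
T_3&=C_2(s+A)^{-1}B_1,&T_4&=C_2(s+A)^{-1}B_2.
\end{align*}
The functions $T_1$, $T_2-D_1$, $T_3$, $T_4$ belong to $\mathcal A$.

\smallskip
\emph{Step 3. Replacing the constraints by a finite penalty.} Define
\[
L=\begin{pmatrix}\gamma I&-T_1^*\\-T_1&\gamma I\end{pmatrix},\qquad
M_-=\diag(T_3^*T_3,0),\qquad M_+=\diag(0,T_2T_2^*).
\]
Fix $\tau\in\R$. By Definition \ref{D2.1}, $\|T_1(i\tau)w\|\le\gamma_1\|w\|$ on
$\ker T_3(i\tau)$ and $\|T_1(i\tau)^*f\|\le\gamma_2\|f\|$ on $\ker T_2(i\tau)^*$.
Hence the form of $L(i\tau)$ is positive on the nonzero vectors of
$\ker M_-(i\tau)$ and of $\ker M_+(i\tau)$. Also, $L(i\tau)-\gamma I$ is compact.
By Lemma \ref{L2.3}, both operators $(L+kM_\pm)(i\tau)$ are coercive for some
$k$. By continuity this holds uniformly near $\tau$, with the same $k$. For
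$|\tau|$ large we have $L(i\tau)\ge\gamma/2$. A finite covering of the remaining
interval gives $k_0$ such that $L+k_0M_\pm$ are coercive on
$L^2(\R;W\times Z)$.

On this space consider
\[
M=\diag(T_3^*\Pi_-T_3,\ T_2\Pi_+T_2^*).
\]
By (\ref{comm}), $L+k_0M$ differs by a compact operator from the coercive operator
\[
\Pi_-(L+k_0M_-)\Pi_-+\Pi_+(L+k_0M_+)\Pi_+ .
\]
Let $(w,f)\in\ker M$. The $L^2$ solutions of $y'+Ay=B_1w$ and $-p'+A^*p=C_1^*f$
then give elements of $\mathcal N_-$ and $\mathcal N_+$. By (\ref{pair}) for the
zero controller, $|(T_1w,f)|\le\gamma_0\|w\|\|f\|$. So Lemma \ref{L2.3} applies to
$L+k_0M$ and $M$, and $L+kM\ge0$ for some $k>0$. Set $\varepsilon^2=\gamma/k$.
Multiplying $w$ and $f$ by arbitrary scalars in this inequality, we get, for all
$w$ and $f$,
\begin{equation}
|(T_1w,f)|^2\le\gamma^2\big(\|w\|^2+\varepsilon^{-2}\|\Pi_-T_3w\|^2\big)
\big(\|f\|^2+\varepsilon^{-2}\|\Pi_+T_2^*f\|^2\big). \label{pen}
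\end{equation}

\emph{Step 4. Lifting.} On $E_1=L^2(\R;W\times Y)$ and $E_2=L^2(\R;Z\times U)$
define
\[
J_1(w,w_0)=T_3w+\varepsilon w_0,\qquad J_2(f,f_0)=T_2^*f+\varepsilon f_0 .
\]
Let $\mathcal M_1=\ker\Pi_-J_1$, $\mathcal M_2=\ker\Pi_+J_2$ and
$\mathcal T=\diag(T_1,0)$. We have $\|w_0\|\ge\varepsilon^{-1}\|\Pi_-T_3w\|$ on
$\mathcal M_1$ and $\|f_0\|\ge\varepsilon^{-1}\|\Pi_+T_2^*f\|$ on $\mathcal M_2$.
By (\ref{pen}), Theorem \ref{T1.3} gives a multiplier
$\mathcal R=\mathcal T+\mathcal E$ with $\|\mathcal R\|\le\gamma$ and
$\mathcal E\mathcal M_1\perp\mathcal M_2$.

The translates of $\mathcal M_2$ have dense union in $E_2$, because
$(f,f_0)\mapsto(f,J_2(f,f_0))$ is an invertible multiplier. The space
$\ker J_1\subset\mathcal M_1$ is invariant under all translations. Hence
$\mathcal E=0$ on $\ker J_1$. In the same way $\mathcal E^*=0$ on $\ker J_2$.
Since $a-(0,\varepsilon^{-1}J_la)\in\ker J_l$ for $a\in E_l$, it follows that
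\[
\mathcal E=J_2^*QJ_1,\qquad Q=\varepsilon^{-2}\mathcal E_{22},
\]
where $\mathcal E_{22}$ is the lower right block of $\mathcal E$. The multiplier
$Q$ is causal, because $J_1\mathcal M_1=L^2(\R_+;Y)$ and
$J_2\mathcal M_2=L^2(\R_-;U)$. The upper left block of $\mathcal R$ now gives
\begin{equation}
\|T_1+T_2QT_3\|_\infty\le\gamma,\qquad Q\in H^\infty . \label{match}
\end{equation}

\emph{Step 5. A finite-dimensional controller.} We modify $Q$ three times, each
time increasing the bound in (\ref{match}) by an arbitrarily small amount.

First, (\ref{match}) also holds on the line $\re s=\sigma>0$, and
$T_j(\cdot+\sigma)\to T_j$ uniformly as $\sigma\to0$. So we may replace $Q$ by
$Q(\cdot+\sigma)$, which is norm continuous on the closed half-plane. Then
$QT_3\in\mathcal A$. Second, let $Q_n=n(n+s)^{-1}\pi_nQ\pi_n'$, where
$\pi_n,\pi_n'$ are orthogonal projections of finite rank tending strongly to the
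identity. Then $Q_n\in\mathcal A$ and $Q_nT_3\to QT_3$ uniformly. Third, we
approximate $Q_n$ by a function (\ref{rat}), denoted again by $Q$. Averaging
$Q(s)$ with $\overline{Q(\bar s)}$ makes its coefficients real and does not
increase the bound.

Let $\widetilde T_4$ be a real function (\ref{rat}) close to $T_4$. Use the
controller $u=Q(m-\widetilde T_4u)$, built from stable finite-dimensional
realizations of $Q$ and $\widetilde T_4$. Put $\Theta=Q(T_4-\widetilde T_4)$ and
assume $\|\Theta\|_\infty<1$. The closed loop satisfies $(i_1)$. For an
eigenvector of its generator with eigenvalue $s$, $\re s\ge0$, the control
satisfies $u=\Theta(s)u$. Hence $u=0$, and the eigenvector vanishes because the
three subsystems are stable. So the controller is stabilizing. The closed loop
transfer function is $T_1+T_2(I-\Theta)^{-1}QT_3$, and it tends uniformly to
$T_1+T_2QT_3$ as $\widetilde T_4\to T_4$. This proves (\ref{main}) and the second
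assertion.

\smallskip
\emph{Step 6. State feedback.} We return to the original system, with $C_2=I$ and
$\gamma>\gamma_*$. A stabilizing controller of level less than $\gamma$ keeps this
property for the output $(z,\delta y,\delta u)$ if $\delta>0$ is small. Theorem
\ref{T1.2} applies to this output and gives a static feedback $F$ of level less
than $\gamma$. Let $R=(s+A-B_2F)^{-1}\in\mathcal A$, and let $\pi_N$ be the
projection on the span of $e_1,\dots,e_N$. Since $(I-\pi_N)R\to0$ uniformly,
\[
(s+A-B_2F\pi_N)^{-1}=R\,\big(I+B_2F(I-\pi_N)R\big)^{-1}
\]
exists on $\{\re s\ge0\}$ for $N$ large and tends uniformly to $R$. Thus $F\pi_N$
is stabilizing, and its closed loop transfer function tends uniformly to that of
$F$.\epf

\section{The case of localized actuators and sensors}

Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary, let
$H=L^2(\Omega)$, $V=H_0^1(\Omega)$, and
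\[
Ay=-\operatorname{div}(a\nabla y)+b\cdot\nabla y+a_0y.
\]
The coefficients are real, $a,b$ are of class $C^1(\overline\Omega)$, the matrix
$a$ is symmetric and uniformly positive, and $a_0\in L^\infty(\Omega)$. The
equation may be unstable. We have $D(A)=D(A^*)=H^2(\Omega)\cap H_0^1(\Omega)$.

Let $\cD,\cO\Subset\Omega$ be nonempty Lipschitz open sets. Let
$\omega_a\subset\Omega\setminus\overline\cO$ and
$\omega_s\subset\Omega\setminus\overline\cD$ be nonempty open sets. Functions on
subsets of $\Omega$ are extended by zero. We study
\begin{equation}
y'+Ay=1_\cD w+1_{\omega_a}u,\qquad z=y|_\cO, \label{pde}
\end{equation}
with $W=L^2(\cD)$, $U=L^2(\omega_a)$ and $Z=L^2(\cO)$. The optimal level is
denoted by $\gs$ when $m=y$, and by $\go$ when $m=y|_{\omega_s}$.

We recall the unique continuation theorem of \cite{SS}. Let $I$ be an open
interval and $G\subset\Omega$ a connected open set. A solution
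$y\in L^2_{loc}(I;H^2_{loc}(G))$ of $y'+Ay=0$ in $I\times G$ which vanishes on
$I\times\omega$, with $\omega\subset G$ open and nonempty, vanishes on
$I\times G$. The same holds for the adjoint equation. Applied to solutions
$e^{st}y(x)$, it gives $(i_3)$.

Let $\widehat\cO$ be the union of $\cO$ and of the components of
$\Omega\setminus\overline\cO$ which do not meet $\omega_a$. Let $\widehat\cD$ be
the union of $\cD$ and of the components of $\Omega\setminus\overline\cD$ which do
not meet $\omega_s$.

\begin{theorem}\label{T3.1}
The levels $\gs$ and $\go$ depend on $\omega_a$, $\omega_s$ only through
$\widehat\cO$, $\widehat\cD$. Moreover,
\begin{equation}
\gs=0\iff\cD\cap\widehat\cO=\emptyset,\qquad
\go=0\iff\widehat\cD\cap\widehat\cO=\emptyset . \label{add}
\end{equation}
If $\widehat\cD=\cD$ and $\widehat\cO=\cO$, both levels are determined by $\cD$,
$\cO$ and the coefficients of $A$ in $\cD\cup\cO$.
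\end{theorem}

\pf In Definition \ref{D2.1}, $y$ solves the homogeneous equation outside
$\overline\cD$, and $p$ solves the homogeneous adjoint equation outside
$\overline\cO$. By unique continuation, the constraints $y=0$ on $\omega_s$ and
$p=0$ on $\omega_a$ are equivalent to
\begin{equation}
y=0\ \mbox{ a.e. outside }\widehat\cD,\qquad
p=0\ \mbox{ a.e. outside }\widehat\cO . \label{supp}
\end{equation}
This applies to all three numbers $\gamma_j$, and proves the first assertion. If
$\widehat\cD=\cD$ and $\widehat\cO=\cO$, then (\ref{supp}) means that $y$ takes
values in $H_0^2(\cD)$ and $p$ in $H_0^2(\cO)$. The equations then only define
$w$ and $f$ in terms of $y$ and $p$, which proves the last assertion.

If $\widehat\cD\cap\widehat\cO=\emptyset$, then (\ref{supp}) gives $C_1y=0$,
$B_1^*p=0$ and $(y(0),p(0))=0$. Hence $\go=0$. If $\cD\cap\widehat\cO=\emptyset$,
then $B_1^*p=0$, and $\gs=0$ by (\ref{g0st}) and (\ref{main}).

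For the converses we show that, for $m=y|_{\omega_s}$, the values $y(0)$ with
$(y,w)\in\mathcal N_-$ are dense in $L^2(\widehat\cD)$. Let $G_1$ be the union of
the components of $\Omega\setminus\overline\cD$ which meet $\omega_s$, and $G_0$
the union of the others. Their closures are disjoint, since each point of
$\partial\cD\cup\partial\Omega$ has a neighborhood meeting only one component.
Given a compact set $K\subset\cD$, choose a smooth $\chi$ equal to $1$ near
$\overline{G_0}\cup K$ and to $0$ near $\overline{G_1}$. Let $v$ vanish for
$t\le-1$ and solve $v'+Av=1_\cD h$ on $(-1,0)$, with $h\in L^2$. Then $y=\chi v$
vanishes on $\omega_s$, and $y'+Ay=0$ in $G_0\cup G_1$. So $y$ gives an element of
$\mathcal N_-$. The values $v(0)$ are dense in $H$, by duality and unique
continuation for the adjoint equation. Hence the closure of the values $y(0)$
contains $L^2(G_0\cup K)$ for every $K$, as claimed. In the same way the values
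$p(0)$ are dense in $L^2(\widehat\cO)$.

If $\widehat\cD\cap\widehat\cO\ne\emptyset$, we can therefore arrange
$(y(0),p(0))\neq0$. Taking $w=0$ on $\R_+$ and $f=0$ on $\R_-$, we get $\Phi\ne0$
and $\go>0$. If $\cD\cap\widehat\cO\ne\emptyset$, we can arrange $1_\cD p(0)\ne0$.
Since $p$ is continuous in time, (\ref{g0st}) gives $\gs>0$.\epf

We now compute the levels when the disturbance acts in the region to be protected.
Assume that
\begin{equation}
\widehat\cD=\cD=\cO=\widehat\cO,\qquad b=0\ \mbox{ in }\cO . \label{sym}
\end{equation}
If $\cD=\cO$ and $\Omega\setminus\overline\cO$ is connected, the first condition
holds for every choice of $\omega_a$ and $\omega_s$. Let $\mathcal L$ be the
selfadjoint operator in $L^2(\cO)$ associated with the closed form $\|A\phi\|^2$
on $H_0^2(\cO)$. It has compact resolvent, and its least eigenvalue
\[
\Lambda=\min\{\|A\phi\|^2;\ \phi\in H_0^2(\cO),\ \|\phi\|=1\}
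\]
is positive by unique continuation. For $A=-\Delta$, $\mathcal L$ is the operator
$\Delta^2$ of the plate clamped on $\partial\cO$. For $0<\mu\le\sqrt\Lambda$ we set
\begin{equation}
S_\mu=(\mathcal L-\mu^2)^{1/2},\qquad
\nu(\mu)=\inf\{((A+S_\mu)\phi,\phi);\ \phi\in H_0^2(\cO),\ \|\phi\|=1\}.
\label{nu}
\end{equation}

\begin{theorem}\label{T3.2}
Assume (\ref{sym}). Then $1/\gs$ is the largest $\mu\in(0,\sqrt\Lambda]$ such that
$\nu(\mu)\ge0$. In particular, if $(A\phi,\phi)\ge0$ on $H_0^2(\cO)$, then
\begin{equation}
\gs=\Lambda^{-1/2}. \label{plate}
\end{equation}
The number $1/\go$ is the unique solution in $(0,\sqrt\Lambda)$ of
\begin{equation}
\nu(\mu)=\mu, \label{out}
\end{equation}
and $\gs<\go$.
\end{theorem}

\pf On $H_0^2(\cO)$ we have $A^*=A$ and
$\|(A\pm i\tau)\phi\|^2=\|A\phi\|^2+\tau^2\|\phi\|^2$. By (\ref{supp}),
$\max\{\gamma_1,\gamma_2\}=\Lambda^{-1/2}$ for both measurements. It remains to
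decide when $\gamma_0\le1/\mu$, for $0<\mu\le\sqrt\Lambda$.

On $\mathcal Y=H^1(\R_-;L^2(\cO))\cap L^2(\R_-;H_0^2(\cO))$ define
\[
J(y)=\int_{-\infty}^0\big(\|y'+Ay\|^2-\mu^2\|y\|^2\big)\,dt .
\]
For output feedback, $y$ and $\check p(t)=p(-t)$ range independently over
$\mathcal Y$. The inequality $\gamma_0\le1/\mu$ means that
$2\mu\re\Phi\le\|w\|^2+\|f\|^2$ always holds. The functions $f|_{\R_-}$ and
$w|_{\R_+}$ are free, and the worst choices are $\mu y$ and $\mu p$. So the
inequality is equivalent to
\[
2\mu\re(y(0),\check p(0))\le J(y)+J(\check p)\qquad
\mbox{for all }y,\check p\in\mathcal Y .
\]
This holds if and only if $J(y)\ge\mu\|y(0)\|^2$ on $\mathcal Y$: take
$\check p=y$ in one direction, and use the Cauchy--Schwarz inequality in the
other. For state feedback, (\ref{g0st}) shows that $\gamma_0\le1/\mu$ if and only
if $J\ge0$ on $\mathcal Y$.

We claim that, for $\kappa\in\R$,
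\begin{equation}
J(y)\ge\kappa\|y(0)\|^2\ \mbox{ on }\mathcal Y\iff\nu(\mu)\ge\kappa .
\label{claim}
\end{equation}
Let $y$ belong to $H^1(\R_-;H_0^2(\cO))$, which is dense in $\mathcal Y$. Since
$A$ and $S_\mu$ are symmetric and $\|S_\mu y\|^2=\|Ay\|^2-\mu^2\|y\|^2$, expanding
the squares gives
\[
J(y)=\int_{-\infty}^0\|y'-S_\mu y\|^2dt+((A+S_\mu)y(0),y(0)).
\]
This proves the implication from right to left. For $\phi\in H_0^2(\cO)$ and
$y(t)=e^{t(S_\mu+\delta)}\phi$, the integral is at most $\delta\|\phi\|^2/2$. We
take for $\phi$ finite combinations of eigenfunctions of $\mathcal L$, which are
dense in $H_0^2(\cO)$, and let $\delta\to0$. This proves the other implication.

By Theorem \ref{T2.2} and (\ref{claim}), for $0<\mu\le\sqrt\Lambda$,
\[
\gs\le1/\mu\iff\nu(\mu)\ge0,\qquad \go\le1/\mu\iff\nu(\mu)\ge\mu .
\]
The function $\nu$ is finite and nonincreasing. It is continuous, because
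$\|S_\mu-S_{\mu'}\|\le|\mu^2-\mu'^2|^{1/2}$. Since $\go<\infty$, we have
$\nu(\mu)\ge\mu$ for small $\mu$. If $\phi$ is a normalized first eigenfunction of
$\mathcal L$, then
\[
\nu(\sqrt\Lambda)\le(A\phi,\phi)<\|A\phi\|=\sqrt\Lambda .
\]
The inequality is strict, since otherwise $\phi$ would be an eigenfunction of $A$
in $\Omega$ with compact support. Thus (\ref{out}) has exactly one solution, which
lies in $(0,\sqrt\Lambda)$ and equals $1/\go$. The function $\nu$ stays positive
slightly to the right of this solution, so $\gs<\go$.\epf

For comparison, when $A=A^*$ is coercive, $B_1=I$ and $z=(y,u)$, the state
feedback level is $\|(A^2+B_2B_2^*)^{-1}\|^{1/2}$ by \cite{BMR}. That formula
suggests (\ref{plate}) for a cheap control acting on all of $\Omega\setminus\cO$.
By Theorem \ref{T3.2}, when this complement is connected, any small open part of
it gives the same optimal level.

\section{An approximating Riccati equation}

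In this section $A=-\Delta$, $d\ge2$, and $\cD=\cO$ is connected with $C^\infty$
boundary. We assume that $G=\Omega\setminus\overline\cO$ is connected and that
$\omega=\omega_a\Subset G$. For $0<\varepsilon\le1$, let $\gamma(\varepsilon)$ be
the optimal state feedback level of (\ref{pde}) for the output
$(y|_\cO,\varepsilon u)$. Since $-A$ is stable, Theorem \ref{T1.2} applies. It
shows that $\gamma(\varepsilon)$ is the threshold above which
\begin{equation}
AP+PA+P(\varepsilon^{-2}1_\omega-\gamma^{-2}1_\cO)P=1_\cO \label{riceps}
\end{equation}
has a nonnegative stabilizing solution. The quadratic term is indefinite for all
$\varepsilon$ and $\gamma$. For a fixed stabilizing controller the map $w\mapsto u$
is bounded, so (\ref{plate}) gives $\gamma(\varepsilon)\downarrow\Lambda^{-1/2}$ as
$\varepsilon\downarrow0$. We ask whether there are $C,\theta>0$ such that
\begin{equation}
\gamma(\varepsilon)\le\Lambda^{-1/2}+C\varepsilon^\theta,\qquad0<\varepsilon\le1 .
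\label{rate}
\end{equation}
If so, the feedbacks given by (\ref{riceps}) reach the level $\Lambda^{-1/2}+\delta$
with $\|u\|_{L^2}\le C\delta^{-1/\theta}\|w\|_{L^2}$, for small $\delta>0$. By Step
6 of the proof of Theorem \ref{T2.2}, the same is true of their truncations to
sufficiently many Fourier modes.

\begin{theorem}\label{T4.1}
Under the assumptions of this section:

(a) if $\partial\cO$ is real analytic, then (\ref{rate}) holds for some
$C,\theta>0$;

(b) if (\ref{rate}) holds for some $C,\theta>0$, then $\partial\cO$ is real
analytic on a dense open subset.
\end{theorem}

Part (b) is proved by reduction to a free boundary problem, to which we apply the
hodograph method of \cite{KNS}. A similar use of free boundary regularity occurs
in the study of nonscattering domains \cite{CV}, \cite{SaSh}.

\medskip
\pf We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_K$ for that
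of $L^2(K)$. Let $E=\ker(\mathcal L-\Lambda)$, a finite-dimensional subspace of
$D(A)$.

\smallskip
(a) Consider the solutions $p\in H^1(\R_+;H)\cap L^2(\R_+;D(A))$ of
\begin{equation}
-p'-\Delta p=f,\qquad f=0\mbox{ in }G,\qquad
\int_0^\infty\big(\|f\|^2+\varepsilon^{-2}\|p\|_\omega^2\big)\,dt\le1 .
\label{adj}
\end{equation}
For the penalized output, (\ref{g0st}) says that $\gamma_0^2$ is the supremum of
$\int_0^\infty\|p\|_\cO^2dt$ over these solutions. Testing with multiples of
$p=e^{(i\tau-\delta)t}(A+\delta-i\tau)^{-1}f_0$, $f_0\in L^2(\cO)$, and letting
$\delta\to0$, we get $\gamma_2\le\gamma_0$. Hence $\gamma(\varepsilon)=\gamma_0$.
It suffices to prove, for real solutions of (\ref{adj}), that
\begin{equation}
\Lambda\int_0^\infty\|p\|^2dt\le1+C\varepsilon^\theta . \label{goal}
\end{equation}

\emph{A spectral gap.} Choose $c>0$ such that $\Lambda+c$ is less than the next
eigenvalue of $\mathcal L$. There are $C$ and a compact set $K\subset G$ such that
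\begin{equation}
\|\Delta r\|^2\ge(\Lambda+c)\|r\|^2-C\|r\|_K^2\qquad
\mbox{for }r\in D(A),\ r\perp E . \label{gap}
\end{equation}
Otherwise we find unit vectors $r_n\perp E$ with
$\|\Delta r_n\|^2+n\|r_n\|_{K_n}^2\le\Lambda+c$, where the compact sets $K_n$
exhaust $G$. A subsequence converges weakly in $D(A)$ and strongly in $H$. Its
limit is a unit vector $r\in H_0^2(\cO)$ with $r\perp E$ and
$\|\Delta r\|^2\le\Lambda+c$, which contradicts the choice of $c$.

\emph{Extension across the boundary.} Each $\phi\in E$ is analytic in $\cO$ up to
the boundary \cite{Morrey}. By the Cauchy--Kovalevskaya theorem there is a
function $h_\phi$, harmonic near $\partial\cO$, with the same Cauchy data on
$\partial\cO$ as $\Delta\phi|_\cO$. It depends linearly on $\phi$, and the
neighborhood can be taken independent of $\phi$. Let $\chi$ be a smooth cut-off
function supported in that neighborhood, with $0\le\chi\le1$ and $\chi=1$ near
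$\partial\cO$. Define linear maps on $E$ by
\[
R_0\phi=1_G\,\chi h_\phi,\qquad R_1\phi=1_G\,\Delta(\chi h_\phi).
\]
We take the support of $\chi$ so thin that the norm $\eta$ of $R_0:E\to H$
satisfies $\eta^2\le c$ and $2\eta\le\lambda_1(\Omega)$, the first Dirichlet
eigenvalue of $\Omega$. All $R_1\phi$ are supported in a fixed compact subset of
$G$, which we add to $K$. Since the Cauchy data match,
\begin{equation}
\Delta\phi+R_0\phi\in H_0^2(\Omega),\qquad
\Delta(\Delta\phi+R_0\phi)=\Lambda\phi+R_1\phi . \label{ext}
\end{equation}

\emph{The energy estimate.} Write $p=e+r$, with $e(t)\in E$ and $r(t)\perp E$.
Squaring the equation in (\ref{adj}) gives
\begin{equation}
\int_0^\infty\|f\|^2dt=\|\nabla p(0)\|^2+\int_0^\infty
\big(\|p'\|^2+\|\Delta p\|^2\big)\,dt, \label{en}
\end{equation}
and $\|\Delta p\|^2=\Lambda\|e\|^2+\|\Delta r\|^2+2(\Delta e,\Delta r)$. By
(\ref{ext}), and since $\Delta p=-p'$ in $G$,
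\[
(\Delta e,\Delta r)=(\Delta e,\Delta p)-\Lambda\|e\|^2=(R_1e,p)+(R_0e,p').
\]
The first term on the right is at least $-C\|p\|\|p\|_K$. In the second we
integrate by parts and use that $p=r$ in $G$:
\begin{align*}
2\int_0^\infty(R_0e,p')\,dt&=-2(R_0e(0),p(0))-2\int_0^\infty(R_0e',r)\,dt\\
&\ge-2\eta\|p(0)\|^2-\int_0^\infty\big(\|p'\|^2+\eta^2\|r\|^2\big)\,dt .
\end{align*}
We insert these bounds and (\ref{gap}) in (\ref{en}). By the choice of $\eta$,
\begin{equation}
\Lambda\int_0^\infty\|p\|^2dt\le\int_0^\infty\|f\|^2dt
+C\int_0^\infty\|p\|\,\|p\|_K\,dt . \label{key}
\end{equation}

\emph{Propagation of smallness.} Take a connected open set $G'\Subset G$
containing $K\cup\overline\omega$. The function $p$ solves the backward heat
equation in $\R_+\times G$. The classical interior estimates for caloric functions
give $\rho>0$ such that, for all multi-indices $\beta$,
\[
\sup_{G'}|\partial_x^\beta p(t)|\le C\rho^{-|\beta|}|\beta|!\,N(t),\qquad
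N(t)=\|p\|_{L^2((t,t+1)\times G)} .
\]
For a function with these bounds, the interpolation inequality for analytic
functions (\cite{Vessella}, applied along a chain of balls) gives
\[
\|p(t)\|_K\le C\|p(t)\|_\omega^\theta N(t)^{1-\theta},
\]
with $C$ and $\theta\in(0,1)$ independent of $p$ and $t$. By (\ref{adj}) and
(\ref{en}) we have $\int_0^\infty N^2dt\le\int_0^\infty\|p\|^2dt\le C$ and
$\int_0^\infty\|p\|_\omega^2dt\le\varepsilon^2$. H\"older's inequality yields
$\int_0^\infty\|p\|_K^2dt\le C\varepsilon^{2\theta}$. Now (\ref{key}) gives
(\ref{goal}).

\smallskip
(b) Fix a real $\phi\in E$ with $\|\phi\|=1$. It is smooth in $\overline\cO$. By
(\ref{rate}) there are feedbacks for the penalized output whose squared level is
at most $\Lambda^{-1}+C\varepsilon^\theta$. Evaluating their transfer functions at
$s=0$ on $w=\phi$, we obtain $y_\varepsilon\in D(A)$ and $u_\varepsilon$ with
\[
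-\Delta y_\varepsilon=\phi+1_\omega u_\varepsilon,\qquad
\|y_\varepsilon\|_\cO^2+\varepsilon^2\|u_\varepsilon\|^2
\le\Lambda^{-1}+C\varepsilon^\theta .
\]
Let $y_*=-\Lambda^{-1}\Delta\phi$. Then
$(y_\varepsilon,y_*)=\Lambda^{-1}=\|y_*\|^2$, and therefore
\begin{equation}
\|y_\varepsilon-y_*\|_\cO\le C\varepsilon^{\theta/2},\qquad
\|y_\varepsilon\|\le C\varepsilon^{-1}. \label{two}
\end{equation}

\emph{A free boundary problem.} Let $x_0\in\partial\cO$. Take a ball
$B_\rho\subset\cO$ tangent to the boundary at $x_0$, so small that the concentric
ball $B_{2\rho}$ lies in $\Omega\setminus\overline\omega$. The functions
$v_n=y_{2^{-n-1}}-y_{2^{-n}}$ are harmonic in $B_{2\rho}$. Expansion in spherical
harmonics gives $\|v_n\|_{B_r}^2=\sum_kc_kr^{2k+d}$ with $c_k\ge0$. By H\"older's
inequality and (\ref{two}), for $0<\sigma<1$,
\[
\|v_n\|_{B_{2^\sigma\rho}}\le\|v_n\|_{B_\rho}^{1-\sigma}\|v_n\|_{B_{2\rho}}^\sigma
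\le C\,2^{n(\sigma-(1-\sigma)\theta/2)} .
\]
For small $\sigma$ this is summable. So $-\Lambda y_{2^{-n}}$ converges in $L^2(B)$,
where $B=B_{2^\sigma\rho}$ is a neighborhood of $x_0$. The limit $g$ satisfies
\begin{equation}
\Delta g=\Lambda\phi\ \mbox{ in }B,\qquad \Delta\phi=g\ \mbox{ in }B\cap\cO,\qquad
\phi=|\nabla\phi|=0\ \mbox{ in }B\setminus\cO . \label{fb}
\end{equation}
By the first equation $g\in C^1(B)$. It is smooth up to $\partial\cO$ from inside,
where it equals $\Delta\phi$. It is also smooth up to $\partial\cO$ from outside,
where it is harmonic with smooth Dirichlet data.

The Cauchy data of $\Delta\phi|_\cO$ cannot vanish on an open piece of
$\partial\cO$. Otherwise $\phi$ would solve $\Delta^2\phi=\Lambda\phi$ across that
piece, and would vanish in $\cO$ by analyticity. Thus every nonempty open piece of
$\partial\cO$ contains a point $x_0$ of one of the following types:

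\smallskip
(I) $g(x_0)\ne0$;

(II) $g=0$ on $\partial\cO$ near $x_0$, and $\nabla g(x_0)\ne0$.
\smallskip

\noindent It remains to show that $\partial\cO$ is analytic near such a point.

\emph{The hodograph transform.} Choose coordinates with $x_0=0$ and inner normal
$e_d$ at $0$. In $\overline\cO$ put $\psi=\partial_d\phi$ in case (I) and $\psi=g$
in case (II). Then $\psi=0$ on the boundary near $0$. On the boundary we also have
$D^2\phi=g\,n\otimes n$, where $n$ is the unit normal. After multiplying $\phi$ and
$g$ by a constant, we may assume $\nabla\psi(0)=e_d$. In case (I) this means
$g(0)=1$, and the formula for $D^2\phi$ gives
\begin{equation}
|\nabla\psi|^2=g\,\partial_d\psi\quad\mbox{on }\partial\cO . \label{bern}
\end{equation}

The map $x\mapsto\zeta=(x',\psi(x))$ sends $\overline\cO$, near $0$,
diffeomorphically onto a neighborhood of $0$ in $\{\zeta_d\ge0\}$. Write its
inverse as $x=(\zeta',X(\zeta))$, so that $\nabla X(0)=e_d$. The exterior side is
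parametrized by $x=(\zeta',X(\zeta)-2\zeta_d)$. Set
\[
U_0=\phi(\zeta',X),\qquad U_+=g(\zeta',X),\qquad U_-=g(\zeta',X-2\zeta_d).
\]
Write $X_j=\partial_{\zeta_j}X$, and let $q=X_d$ on the interior side and $q=X_d-2$
on the exterior side. Derivatives transform by
\[
\partial_{x_j}=\partial_{\zeta_j}-q^{-1}X_j\partial_{\zeta_d}\quad(j<d),\qquad
\partial_{x_d}=q^{-1}\partial_{\zeta_d}.
\]
At the origin $q=\pm1$, and for any function $U(\zeta)$ the second order terms of
$\Delta_xU$ are
\begin{equation}
\Delta_\zeta U-q^{-1}(\partial_{\zeta_d}U)\,\Delta_\zeta X . \label{princ}
\end{equation}

In case (I) the unknowns are $X,U_0,U_+,U_-$. The equations are the transforms of
$\Delta\psi=\partial_dg$, $\Delta\phi=g$, $\Delta g=\Lambda\phi$ inside and of
$\Delta g=0$ outside, with $\psi=\zeta_d$. By (\ref{bern}) and $g\in C^1(B)$, the
conditions on $\zeta_d=0$ are
\[
1+\sum_{j<d}X_j^2=U_+X_d,\quad U_0=0,\quad U_+=U_-,\quad
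(X_d-2)\,\partial_dU_+=X_d\,\partial_dU_- .
\]
In case (II) we have $U_+=\zeta_d$, and the unknowns are $X,U_0,U_-$. We keep the
last three equations and the last three boundary conditions.

In both cases we have a second order system with analytic nonlinearities, and a
solution which is smooth up to the flat boundary. Denote variations by a dot. By
(\ref{princ}), the principal part of the linearized system at the origin is
triangular, and says that every unknown is harmonic. So the system is elliptic.
The principal parts of the linearized boundary conditions are
\begin{align*}
\mbox{(I)}\quad&\partial_d\dot X=0,\quad\dot U_0=0,\quad\dot U_+=\dot U_-,\quad
\partial_d\dot U_++\partial_d\dot U_-=2\,\partial_dg(0)\,\partial_d\dot X,\\
\mbox{(II)}\quad&\dot U_0=0,\quad\dot U_-=0,\quad
\partial_d\dot U_-=2\,\partial_d\dot X .
\end{align*}
For $k\in\R^{d-1}\setminus\{0\}$, the bounded solutions with tangential frequency
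$k$ are constant vectors times $e^{ik\cdot\zeta'-|k|\zeta_d}$. In each case the
boundary conditions force this vector to be zero. This is the complementing
condition.

By Morrey's theorem (\cite{Morrey}, Chapter 6; see also \cite{KNS}), a smooth
solution of an analytic elliptic system with analytic complementing boundary
conditions is analytic up to a flat boundary. Hence $X$ is analytic near $0$. Since
$\partial\cO$ is locally the graph $x_d=X(x',0)$, the proof is complete.\epf

The exponent $\theta$ obtained in (a) depends on $\omega$, and we do not claim that
it is optimal. No rate is proved here for output feedback.

\section{Examples}

\noindent\textbf{A disc.} Let $A=-\Delta$, and let $\cD=\cO$ be the unit disc,
compactly contained in a smooth plane domain $\Omega$. The actuator and the sensor
are any nonempty open subsets of $\Omega\setminus\overline\cO$. We use the
classical values $\lambda_1=5.783\ldots$ of the first Dirichlet eigenvalue of the
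disc, $\sqrt\Lambda=10.215\ldots$, and
\[
\lambda_b=\min_{H_0^2(\cO)}\frac{\|\Delta\phi\|^2}{\|\nabla\phi\|^2}=14.681\ldots
\]
Testing (\ref{nu}) with the first eigenfunction of $\mathcal L$ for the upper
bound, we have
\[
\lambda_1+\sqrt{\Lambda-\mu^2}\le\nu(\mu)\le\Lambda/\lambda_b+\sqrt{\Lambda-\mu^2}.
\]
For $0\le\kappa\le\sqrt\Lambda$, the solution of $\mu=\kappa+\sqrt{\Lambda-\mu^2}$
is $(\kappa+\sqrt{2\Lambda-\kappa^2})/2$. Theorem \ref{T3.2} therefore gives
\[
1/\gs=10.215\ldots,\qquad 9.51<1/\go<9.85 .
\]
Holding the temperature at zero on the whole circle $\partial\cO$ gives the larger
level $1/\lambda_1$. So a finite-dimensional controller with an arbitrarily small
remote actuator and sensor can attenuate the disturbance better than a perfect
thermostat on the boundary.

\medskip
\noindent\textbf{An annulus.} In the plane, let $\Omega=\{|x|<3\}$,
$\cO=\{1<|x|<2\}$ and $\cD=\{|x|<1/2\}$, and let $A$ be any operator as in Section
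3. Then $\widehat\cD=\cD$ for every sensor. By (\ref{add}), both levels are zero if
$\omega_a$ meets $\{|x|<1\}$, even if it does not meet $\cD$. Both are positive if
$\omega_a\subset\{2<|x|<3\}$, even if it fills this set.

\medskip
\noindent\textbf{A nonlocal actuator.} The example of \cite{GM} has
$\Omega=(0,1)$, $A=-\Delta$, $B_1=C_1=A^{-1}$, $D_1=0$, $C_2=I$ and
\[
(B_2u)(x)=\int_0^1e^{-|x-x'|^2}u(x')\,dx' .
\]
It is treated there for large $\gamma$, through the condition
$B_2B_2^*\ge\gamma^{-2}B_1B_1^*$. This condition does not hold for any $\gamma$. By
Douglas' lemma \cite{Douglas} it would place the range $H^2\cap H_0^1$ of $B_1$
inside the range of $B_2$, which consists of analytic functions. Theorem
\ref{T2.2} does not need the condition. The operator $B_2^*$ is injective
(\cite{GM}, Lemma 5.1), so $p=0$ throughout Definition \ref{D2.1} and
$\gamma_*=0$. Hence, for every $\gamma>0$, there is a stabilizing static feedback
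of level less than $\gamma$ which uses only finitely many sine coefficients of the
state.

\end{document}
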